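# A Kraft Inequality for Concurrent Self-Adjusting Tree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a concurrent self-adjusting tree network, $n$ nodes form a binary search tree, any number of non-interfering rotations take place in one round, and a request is served when its endpoints are adjacent. We determine, up to a constant slowdown, which timetables such a network can meet.

Two requests *conflict* if they share a node or their endpoints interleave. The service times $t$ of every schedule satisfy $\sum_f 16^{-|t(e)-t(f)|}<1$ for each request $e$, where $f$ ranges over the requests in conflict with $e$. We prove the converse: every timetable satisfying these inequalities can be met with constant slowdown, after $O(\log n)$ set-up rounds.

This has three consequences.

- If conflicting requests must be served in a given order, an explicit entropy gives the optimal makespan, up to a constant factor and an additive $O(\log n)$.
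- Under the same rule, a deterministic online algorithm with constant speed-up serves *every* request at most $O(\log n)$ time after the earliest time at which any offline schedule can serve it.
- If the order is free and $\tau$ is the optimal makespan plus $\log n$, we find a schedule of makespan $O(\tau\log^2\tau)$ in polynomial time.

Schedules are computed centrally, or by nodes that exchange messages of unrestricted size.

# 1 Introduction

## 1.1 Motivation

Reconfigurable interconnects allow the racks of a data center to change their links while traffic is flowing [10]. SplayNet [14] is the basic design for using this ability. It keeps the nodes in a binary search tree (BST), so that routing stays local, and it rotates communicating nodes until they are neighbors.

A network has many requests pending at once and can rotate in many places at once. Peres [12] introduced a concurrent version of SplayNet and asked how concurrency affects its performance. The same work proposes comparing concurrent with one-at-a-time execution, and adapting the dynamic optimality conjecture of Sleator and Tarjan [15] to networks. These questions call for an understanding of the best possible concurrent execution of a given workload.

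## 1.2 Objectives

Our objective is to describe what concurrent rotations can accomplish in a given number of rounds, for every workload.

Neither the number of requests nor the entropies of the sources and destinations determine the answer. The $m$ requests $\{i,2m+1-i\}$ can all be links of one BST. The $m$ requests $\{i,m+i\}$ have the same sources and destinations, but no BST contains two of them, so they need $m-1$ rounds. In particular, the $O(\log n\log m)$ bound of [12] cannot hold, for any algorithm, if it is read as the duration of a whole super-round.

Counting the trees that a workload needs is not enough either. Passing from one tree to the next can take anywhere from one round to $\Theta(\log n)$ rounds.

## 1.3 Contribution

We prove four theorems.

1. **Timetables (Theorem 1).** A Kraft-type inequality, one for each request, is necessary for a timetable to be feasible. It is also sufficient, up to constant slowdown and $O(\log n)$ set-up rounds.

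2. **Ordered requests (Theorem 2).** Suppose conflicting requests must be served first in, first out (FIFO). Then the optimal makespan satisfies $\mathrm{OPT}+\log n=\Theta(H+\log n)$. Here $H$ is the logarithm of a weighted count of chains of conflicts. A schedule attaining this bound is found in polynomial time.

3. **Online requests (Theorem 3).** With constant speed-up, a deterministic online algorithm serves each request at most $2\lceil\log n\rceil+1$ time units later than any offline FIFO schedule does. The offline schedule may be chosen separately for each request. A delay of order $\log n$ is unavoidable at any constant speed. This is a form of dynamic optimality for concurrent time.

4. **Unordered requests (Theorem 4).** Let $\tau=\mathrm{OPT}+\log n$. We achieve makespan $O(\tau\log^2\tau)$ in polynomial time. For workloads that can be served in polylogarithmic time, this exceeds $\tau$ by a factor $O((\log\log n)^2)$. We achieve $O(\tau)$ if all requests span a common gap in the key order, as when all clients precede all servers.

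## 1.4 Completed Tasks

The main task is the sufficiency part of Theorem 1. The network must prepare for deadlines at all time scales at once, while spending only a constant number of rounds per time step. We do this by giving every request a weight that decays exponentially with its distance in time, and rebuilding the tree from these weights at each step.

We measure time and do not minimize the number of rotations, so the sequential dynamic optimality conjecture is not addressed. We also do not give a protocol with short messages.

## 1.5 Organization

Chapter 2 discusses related work and Chapter 3 defines the model. Chapter 4 describes the reconfiguration routines. Chapter 5 analyzes them and proves the theorems. Chapter 6 lists the remaining questions.

# 2 Related Work

SplayNet [14] extends splay trees [15] to pairs of nodes, with amortized cost bounded by the source and destination entropies. Its concurrent version [12] was developed into DiSplayNet [13], where makespan is studied alongside total work. CBNet [17] reduces the number of adjustments. These works analyze particular algorithms. We know of no earlier characterization of the optimal concurrent makespan of a workload.

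Dynamic optimality is a central goal for self-adjusting networks [1]. For sequential BSTs, Tango trees are $O(\log\log n)$-competitive [5], and splay trees were recently shown to be nearly so [2]. Demaine et al. [4] describe sequential executions by a condition on point sets that does not mention trees. Theorem 1 plays a similar role for concurrent executions, with a condition that involves only the requests.

Rotations correspond to flips in triangulations of a convex polygon [16]. Galtier et al. [9] showed that $\Theta(\log n)$ simultaneous flips are sufficient, and sometimes necessary, to connect two triangulations. Crossing counts are used as lower bounds on simultaneous flips in [8], and the necessity part of Theorem 1 is an argument of that kind.

Our proofs borrow several ideas. The insertion routine is the normalization of [16], applied to many chords at once. The rebuilding routine splits at weighted medians, as in Mehlhorn's search trees [11]. Triangulations whose edges cross few given chords are constructed in [7], in an unweighted and static setting. The grouping in Lemma 4 is in the style of tree-partitions [6]. Section 5.4 adapts the block cutting and diagonal counting that Davies [3] used to color circle graphs, with an entropy in place of the clique number.

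# 3 Model and Background

Logarithms are in base 2, and $n\ge4$.

**Definition 1. Round:** The network is a BST on the nodes $1,\dots,n$. A *rotation* is a zig, in which two nodes participate, or a zig-zig or zig-zag, in which three do. As in [12], it locks its participants and the parent of the topmost one. A *round* performs any set of rotations whose locks are pairwise disjoint.

**Definition 2. Schedule:** A *request* is a pair of distinct nodes. Let $\mathcal F$ be a collection of $m\ge1$ requests, with repetitions allowed. A *timetable* is a map $t:\mathcal F\to\{0,1,\dots\}$. A *schedule* is a timetable together with BSTs $\mathcal T_0,\mathcal T_1,\dots$, each obtained from the previous one by a round, such that every $e$ is a link of $\mathcal T_{t(e)}$. No node may serve two requests at the same time. The *makespan* is $\max_e t(e)$.

**Definition 3. Conflict:** Pairs $\{a,b\}$ and $\{c,d\}$ *cross* if $a<c<b<d$, possibly after renaming. Distinct requests *conflict*, written $e\sim f$, if they cross or share a node. If $\mathcal F$ is ordered, $f\to e$ means that $f$ precedes $e$ and $f\sim e$. A schedule is *FIFO* if $f\to e$ implies $t(f)<t(e)$.

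**Definition 4. Entropies:** A *chain* is a sequence $f_1\to f_2\to\dots\to f_k$. A *clique* is a set of pairwise conflicting requests. Both may be empty, and one with $k$ members has *weight* $2^k$. Define
$$H(\mathcal F)=\log(\text{total weight of chains}),\qquad \Lambda(\mathcal F)=\log(\text{total weight of cliques}).$$
The value $\Lambda$ does not depend on the order, and $\Lambda\le H$ for every order.

**Definition 5. Triangulation:** Consider a convex polygon with vertices $0,\dots,n+1$. A *chord* is an interval $[a,b]$ with integer endpoints $a<b$. It *covers* $p$ if $a<p<b$. A *triangulation* is a maximal non-crossing set of chords, including the sides of the polygon. Under inclusion, its chords form a binary tree with root $[0,n+1]$. The triangle with vertices $a<v<b$ has *top* $[a,b]$ and *middle vertex* $v$. A *simultaneous flip* flips a set of diagonals, no two of which lie in a common triangle.

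BSTs correspond to triangulations [16]. Node $v$ is the triangle with middle vertex $v$, links join adjacent triangles, and a zig is a flip.

**Definition 6. Load and height:** A *weighting* $\mu$ assigns a weight $\mu(x)\ge0$ to each chord. The *load* $\mu[x]$ is the total weight of the chords crossing $x$. The *height* $h(x)$ is the total weight of the chords containing $x$, including $x$ itself. A triangulation is *$\mu$-light* if all its chords have load at most 1.

We write $\mathbf 1_A$ for the weighting that is 1 on a set $A$ and 0 elsewhere. For sets $A$ and $B$, $\mathrm{cr}(A,B)$ is the largest number of chords of one set crossed by a single chord of the other.

We use three elementary facts.

- **(F1)** The chords of a non-crossing set that cross $x$ form at most two nested families, one for each endpoint of $x$.
- **(F2)** A chord that covers a vertex of a triangle either crosses a side of that triangle or contains its top.
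- **(F3)** If $x$ crosses both $g$ and $g'\subseteq g$, then $h(g')-h(g)\le\mu[x]+\mu[g]$. Indeed, a chord containing $g'$ but not $g$ either crosses $g$, or lies within $g$ and crosses $x$.

We also use two published results. Both come with polynomial-time constructions.

**Theorem A** (Galtier et al. [9]). *Any two triangulations of a convex $k$-gon are connected by $O(\log k)$ simultaneous flips.*

**Theorem B** (Davies [3]). *A set of chords with distinct endpoints, of which at most $\omega$ pairwise cross, can be partitioned into $O(\omega\log(\omega+1))$ non-crossing sets.*

# 4 Design Overview

This chapter presents three routines on triangulations (Sections 4.1–4.3) and the main routine that combines them (Section 4.4).

## 4.1 Insertion

$\mathrm{Insert}(T,M)$ takes a triangulation $T$ and a non-crossing set $M$, and returns a triangulation containing $M$.

The set $M$ cuts the polygon into faces. Fix a face $P$. Each vertex outside $P$ is hidden behind a side of $P$. Move it clockwise to an endpoint of that side. This amounts to repeatedly contracting sides of the polygon, and each contraction collapses one triangle. So the images of the chords of $T$, without loops and duplicates, triangulate $P$. Return the union of these triangulations over all faces.

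## 4.2 Markers

$\mathrm{Mark}(\mu,T^*)$ takes a $\mu$-light triangulation $T^*$. It returns the chords $g\in T^*$ for which $\lfloor h(g)\rfloor$ is larger than it is for the parent of $g$. We call them *markers*.

## 4.3 Rebuilding

$\mathrm{Rebuild}(\lambda,T^*)$ takes a $\lambda$-light triangulation $T^*$ and builds a new triangulation from the top down. Heights refer to $\lambda$. The chords that it subdivides are called *pieces*, and each is a *side piece* or a *middle piece*. The root is a side piece.

Let $g=[a,b]$ be a piece. For a chord $e$ crossing $g$, let $k(e,g)$ be the number of side pieces that contain $g$ and are crossed by $e$. This count includes $g$ if it is a side piece. Set
$$\Phi(g)=\sum_{e\text{ crosses }g}\lambda(e)\,(3/2)^{k(e,g)}.$$

If $b-a\ge2$, place each term of this sum at the endpoint of $e$ covered by $g$. Choose a median vertex $p$ with $a<p<b$, so that at most $\Phi(g)/2$ lies strictly on either side of $p$. Let $g_0\supset g_1\supset\dots\supset g_j$ be the chords of $T^*$ covering $p$.

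1. If some $g_i\subseteq g$ has $h(g_i)\ge h(g)+1$, take the first one, $g_i=[c,d]$. The children of $g$ are the middle piece $[c,d]$ and the side pieces $[a,c]$ and $[d,b]$, omitting a degenerate one. If there are three children, add the *extra chord* $[a,d]$. The *cut points* are $c$ and $d$.
2. Otherwise, the children are the side pieces $[a,p]$ and $[p,b]$, and the cut point is $p$.

The routine returns all pieces and extra chords.

## 4.4 Main routine

The input is a number $\beta\ge2$ and non-crossing sets $M_0,\dots,M_D$ with
$$\mathrm{cr}(M_s,M_{s'})\le\beta^{|s-s'|}\quad\text{for all }s,s'.\tag{1}$$
Put $Q=2\beta^2$ and $\varepsilon=1/(2CQ)$, where $C$ is an absolute constant fixed in Lemma 5.

1. For each $s$, let $\mu_s=\sum_{s'}Q^{-|s-s'|}\mathbf 1_{M_{s'}}$. Starting from any triangulation, insert all the sets $M_{s'}$ in order of non-increasing $|s-s'|$. Call the result $T_s^*$.
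2. Let $E_s=\mathrm{Mark}(\mu_s/24,\,T_s^*)$ and $\nu_s=\mu_s+\sum_{s'}(2Q)^{-|s-s'|}\mathbf 1_{E_{s'}}$.
3. Let $U_0=\mathrm{Rebuild}(\nu_0/403,\,T_0^*)$. For $s\ge1$, let
$$U_s=\mathrm{Rebuild}\big((\nu_s+\varepsilon\mathbf 1_{U_{s-1}})/403,\ \mathrm{Insert}(U_{s-1},E_s)\big).$$
4. Output $T_s=\mathrm{Insert}(U_s,M_s)$.

The triangulations $T_s^*$ have small loads, but consecutive ones may be far apart. The markers are a sparse part of $T_s^*$ that suffices to keep loads small. We treat future markers as additional requests, so that they are cheap to insert when their time comes. The weight $\varepsilon$ keeps each $U_s$ close to its predecessor.

# 5 Concurrency Analysis

Section 5.1 analyzes the three routines. Section 5.2 bounds the number of rounds and proves the Kraft characterization. Section 5.3 treats FIFO schedules, offline and online. Section 5.4 treats unordered requests.

## 5.1 Loads and crossings

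**Lemma 1.** *Let $T'=\mathrm{Insert}(T,M)$.*

*(a) For every weighting $\mu$, $\ \max_{g\in T'}\mu[g]\le\max_{g\in T}\mu[g]+2\max_{e\in M}\mu[e]$.*

*(b) If $\mathrm{cr}(T,M)\le R$ with $R\ge1$, then $\mathrm{cr}(T,T')\le3R^2$.*

*Proof.* Let $g'\in T'$ be a diagonal of a face $P$, and let $g\in T$ be a preimage of it. Suppose an endpoint $u$ of $g$ is hidden behind the side $e\in M$ of $P$. Then $e$ crosses $g$, since otherwise the image of $g$ would be a loop or $e$ itself. There are at most two such *hiding sides*.

Let $x$ be a chord that crosses $g'$ but no hiding side. No endpoint of $x$ is hidden behind $e$, for then all of $x$ would lie behind $e$ and could not cross $g'$. Hence $u$ and its image lie strictly on the same side of $x$. The same holds for the other endpoint of $g$, so $x$ crosses $g$. Thus every chord crossing $g'$ crosses $g$ or a hiding side, which proves (a).

For (b), part (a) with $\mu=\mathbf 1_T$ shows that each chord of $T'$ crosses at most $2R$ chords of $T$. Conversely, a chord $x\in T$ crosses at most $R$ chords of $M$. Every other $g'\in T'$ crossed by $x$ is determined by a chord $e\in M$ crossing $x$, a face bordering $e$, and a chord $g\in T$ crossing $e$. This gives at most $R+2R^2$ chords. ∎

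**Lemma 2.** *Let $E=\mathrm{Mark}(\mu,T^*)$. Every chord $x$ crosses at most $2\mu[x]+6$ markers. If it crosses none, then $\mu[x]\le8$.*

*Proof.* Along $k$ nested markers, $\lfloor h\rfloor$ strictly increases, so $h$ increases by more than $k-2$. If $x$ crosses them all, (F3) gives $k<\mu[x]+3$. The first claim follows from (F1).

Suppose $x$ crosses no marker. Let $g_0$ be the smallest chord that contains $x$ and is a marker or the root. We may assume $x\ne g_0$. Both endpoints of $x$ are then vertices of the face of $E$ directly under $g_0$. So each is a vertex of a triangle of $T^*$ whose top $g\subseteq g_0$ has $h(g)<h(g_0)+1$.

A chord crossing $x$ covers one of these endpoints and does not contain $g_0$. By (F2), it crosses a side of the corresponding triangle, or contains $g$ but not $g_0$. Hence $\mu[x]\le2(3+1)$. ∎

**Lemma 3.** *Let $T=\mathrm{Rebuild}(\lambda,T^*)$. Every chord of $T$ has load at most 32. Every chord $e$ with $\lambda(e)>0$ crosses*
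$$O\big(1+\lambda[e]+\max\{0,\log(1/\lambda(e))\}\big)$$
*chords of $T$.*

*Proof.* Consider the subdivision of a piece $g$. Let $y=g_{i-1}$ in the first case of the routine, where $i\ge1$ because $h(g_0)\le h(g)$. Let $y=g_j$ in the second case. In both cases the cut points are vertices of the triangle of $T^*$ with top $y$. Also, either $y\not\subseteq g$ or $h(y)<h(g)+1$.

Call a chord *new at $g$* if it crosses a child or the extra chord of $g$, but does not cross $g$. Such a chord is strictly contained in $g$ and covers a cut point. By (F2), it crosses a side of the triangle under $y$, or contains $y$. The first kind has total weight at most 3. The second kind exists only if $y\subseteq g$, and then has total weight at most $h(y)-h(g)<1$. So the new chords weigh at most 4.

We show by induction that $\Phi\le27$ on side pieces and $\Phi\le28$ on middle pieces. At the root, $\Phi=0$.

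- A side child $g'$ of $g$ lies on one side of $p$. Therefore $\Phi(g')\le\frac32\big(\Phi(g)/2+4\big)\le27$.
- Let $g'$ be a middle piece, and let $\hat g$ be the smallest side piece containing it. A chord with $k(e,g')\ge1$ also crosses $\hat g$, and $k(e,\hat g)=k(e,g')$. The other chords crossing $g'$ contribute at most $\lambda[g']\le1$, since $g'\in T^*$. Therefore $\Phi(g')\le\Phi(\hat g)+1\le28$.

It follows that pieces have load at most 28 and extra chords have load at most 32.

By (F1), the pieces crossed by $e$ form at most two nested families. If a family has $k$ side pieces, then $\lambda(e)(3/2)^k\le28$. The height rises by at least 1 at each middle piece, so by (F3) a family has at most $\lambda[e]+29$ middle pieces.

Finally, if $e$ crosses the extra chord of $g$, then $e$ crosses $g$ or is new at $g$. The latter happens only when $g$ is the smallest piece containing $e$. Adding these counts proves the bound. ∎

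## 5.2 Number of rounds

**Lemma 4.** *Triangulations $T,T'$ with $\mathrm{cr}(T,T')\le R$, where $R\ge1$, are connected by $O(\log(R+1))$ simultaneous flips.*

*Proof.* The *zone* of a diagonal $g\in T'$ is the set of closed triangles of $T$ that meet the relative interior of $g$. A zone has at most $R+1$ triangles, and they form a convex polygon with $g$ as a diagonal. Each triangle lies in at most $3R+3$ zones. Call two diagonals of $T'$ *neighbors* if their zones share a triangle. Each diagonal has $O(R^2)$ neighbors, including itself.

We need a separation property. Let $g,g',g''$ be diagonals of $T'$ such that $g'$ is strictly contained in $g$ and $g''$ is not. A segment from an interior point of $g'$ to an interior point of $g''$ meets the interior of $g$. So a triangle in the zones of both $g'$ and $g''$ is also in the zone of $g$.

We select diagonals of $T'$ in groups. The first group consists of the at most two maximal diagonals. For each selected $g$, form the group $G_g$ of maximal diagonals among those that are contained in $g$ and are not neighbors of $g$, and select these too. The parent of each member of $G_g$ is a neighbor of $g$, so $|G_g|=O(R^2)$.

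Of any two distinct groups, one is a group $G_g$ such that no member of the other is strictly contained in $g$. By the separation property, the zones of the two groups share no triangle.

The zones of one group form convex polygons with $O(R^3)$ vertices in total. Apply Theorem A in all these polygons at once to create all the selected diagonals.

The selected diagonals cut the polygon into faces. The top face is a triangle. Every diagonal of $T'$ inside the face under a selected $g$ is a neighbor of $g$, so that face has $O(R^2)$ vertices. A second parallel application of Theorem A produces $T'$. ∎

**Lemma 5.** *Under condition (1), the main routine outputs triangulations $T_s\supseteq M_s$ such that consecutive ones are connected by $O(\log\beta)$ simultaneous flips.*

*Proof.* **Loads of $T_s^*$.** Consider the insertion of $M_{s'}$, and put $\delta=|s-s'|$. Let $\mu'$ be the part of $\mu_s$ that comes from the sets inserted earlier. Each of those sets has some distance $\delta'\ge\delta$ from $s$, and so distance at most $2\delta'$ from $s'$. For $e\in M_{s'}$, (1) gives
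$$\mu'[e]\le\sum_{\delta'\ge\delta}2\beta^{2\delta'}Q^{-\delta'}=4\cdot2^{-\delta}.$$
By Lemma 1(a), the insertion raises the maximum $\mu'$-load by at most $8\cdot2^{-\delta}$. The set $M_{s'}$ itself crosses nothing in the new triangulation. Summing over $s'$, every chord of $T_s^*$ has $\mu_s$-load at most 24. So the call to Mark is valid. Since $M_s$ is inserted last, $A_s:=M_s\cup E_s\subseteq T_s^*$.

**The weighting $\nu_s$.** We have $\mu_{s'}\le Q^{|s-s'|}\mu_s$. By Lemma 2, every chord $x$ satisfies
$$\nu_s[x]\le\mu_s[x]+\sum_{s'}2^{-|s-s'|}\big(\mu_s[x]/12+6\big)\le2\mu_s[x]+18.\tag{2}$$
For $e\in A_{s+\delta}$ with $\delta\ge0$, we have $\mu_s[e]\le24Q^\delta$. Hence
$$\nu_s[e]\le66Q^\delta\qquad\text{and}\qquad\nu_s(e)\ge(2Q)^{-\delta}.\tag{3}$$
In any triangulation containing $E_s$, all $\mu_s$-loads are at most $8\cdot24=192$ by Lemma 2. By (2), all its $\nu_s$-loads are at most 402.

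**Invariants.** We prove the following by induction on $s$.

- (I1) Every chord of $U_s$ has $\mu_s$-load at most $C$.
- (I2) For every $\delta\ge0$, every chord of $A_{s+\delta}$ crosses at most $CQ^\delta$ chords of $U_s$.

Let $\lambda=(\nu_s+\varepsilon\mathbf 1_{U_{s-1}})/403$, omitting the second term when $s=0$. For $s\ge1$, (I2) at time $s-1$ says that each chord of $E_s$ crosses at most $CQ$ chords of $U_{s-1}$. By Lemma 1(a), each chord of $\mathrm{Insert}(U_{s-1},E_s)$ then crosses at most $2CQ=1/\varepsilon$ of them. This triangulation contains $E_s$, so it is $\lambda$-light. For $s=0$, $T_0^*$ is $\lambda$-light. Thus Lemma 3 applies.

It gives (I1), provided $C\ge32\cdot403$. For $e\in A_{s+\delta}$, (3) and the induction hypothesis give
$$\lambda[e]\le66Q^\delta+\varepsilon CQ^{\delta+1}\le67Q^\delta,\qquad\lambda(e)\ge(2Q)^{-\delta}/403.$$
So $e$ crosses $O(Q^\delta)$ chords of $U_s$. The implied constant depends on neither $C$ nor $\beta$. Taking $C$ at least this large proves (I2).

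**Distances.** A chord of $U_s$ has $\lambda$-load at most 32, so it crosses at most $32\cdot403/\varepsilon=O(Q)$ chords of $U_{s-1}$.

A chord $g\in U_{s-1}$ has $\lambda(g)\ge\varepsilon/403$. By (2) and (I1), it also has $\lambda[g]\le\nu_s[g]\le2QC+18$. By Lemma 3, it crosses $O(Q)$ chords of $U_s$. Hence $\mathrm{cr}(U_{s-1},U_s)=O(Q)$.

The invariants give $\mathrm{cr}(U_s,M_s)\le C$, so $\mathrm{cr}(U_s,T_s)\le3C^2$ by Lemma 1(b). Now apply Lemma 4 along the sequence $T_{s-1},U_{s-1},U_s,T_s$. ∎

We now return from triangulations to networks.

**Lemma 6.** *(a) A simultaneous flip can be performed in four rounds.*

*(b) One round changes the number of nodes on the path between two given nodes by a factor of at most 3.*

*(c) If a link $f$ conflicts with a request $e$, then the path between the endpoints of $e$ contains an endpoint of $f$.*

*Proof.* Given node-disjoint rotations, contract the participants of each into one vertex. The rotations do not change the contracted tree. A path with $k$ vertices in that tree corresponds to between $k$ and $3k$ nodes, which proves (b).

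A simultaneous flip consists of node-disjoint zigs, so each vertex of the contracted tree has at most three children. Color the vertices with four colors so that each differs from its parent and its siblings. Zigs of one color have disjoint locks, which proves (a).

For (c), we may assume that $e$ crosses $f$. The keys strictly between the endpoints of the link $f$ form a subtree attached to one of those endpoints. Exactly one endpoint of $e$ lies in this subtree. ∎

**Theorem 1 (Kraft inequality).** *There is an absolute constant $c$ such that the following hold.*

*(a) The timetable of every schedule satisfies*
$$\sum_{f\sim e}16^{-|t(e)-t(f)|}<1\qquad\text{for every }e\in\mathcal F.\tag{K}$$

*(b) Let $t$ be any timetable satisfying (K). From any initial tree there is a schedule that serves each $e$ at a time in $[\,t_0+c\,t(e),\ t_0+c\,t(e)+c)$, where $t_0=O(\log n)$. It is computable in time polynomial in $n$, $m$ and $\max t$.*

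*Proof.* (a) By Lemma 6(b), the path between the endpoints of $e$ has at most $2\cdot3^\delta$ nodes at time $t(e)\pm\delta$. Each node serves at most one request at a time. So by Lemma 6(c), at most $2\cdot3^\delta$ requests conflicting with $e$ are served at each of these two times. None is served at time $t(e)$. The sum is therefore at most $4\sum_{\delta\ge1}(3/16)^\delta=12/13$.

(b) Represent a request $\{u,v\}$, with $u<v$, by the chords $[u,v]$ and $[u-1,v+1]$. A triangulation containing both splits the quadrilateral $u-1,u,v,v+1$ into two adjacent triangles. Their middle vertices are $u$ and $v$, so $\{u,v\}$ is a link.

If a chord of $f$ crosses a chord of $e$, then either $f$ crosses $e$, or an endpoint of $f$ differs by at most 2 from an endpoint of $e$. By (K), requests with equal times do not conflict. So at each time, at most 10 requests $f$ are of the second kind. At a time at distance $\delta$ from $t(e)$, fewer than $16^\delta$ are of the first kind.

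Greedily give each request a color $\gamma(e)\in\{0,\dots,10\}$ so that requests with equal time and color have non-crossing chords. Let $M_s$ consist of the chords of the requests with $11\,t(e)+\gamma(e)=s$. For $s\ne s'$, the corresponding times differ by at most $|s-s'|$. Thus
$$\mathrm{cr}(M_s,M_{s'})\le2\big(16^{|s-s'|}+10\big)\le52^{|s-s'|}.$$

By Lemma 5 with $\beta=52$ and Lemma 6(a), the network can pass through $T_0,T_1,\dots$ using a fixed number $c_0$ of rounds per step. By Theorem A, it reaches $T_0$ in $O(\log n)$ rounds. Take $c=11c_0$. The routines run in polynomial time, since all weights are rationals of polynomial bit length. ∎

## 5.3 Entropy analysis

Let $\mathcal F$ be ordered. Give the requests integer *release times* $r(e)\ge0$, non-decreasing along the order, and require $t(e)\ge r(e)$. Define
$$Z(e)=2\Big(64^{r(e)}+\sum_{f\to e}Z(f)\Big).\tag{4}$$
When all release times are zero, $Z(e)$ is the total weight of the chains ending at $e$.

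Let $W(f,e)$ be the total weight of the chains from $f$ to $e$. Unrolling (4) gives
$$W(f,e)\le2Z(e)/Z(f).\tag{5}$$

**Lemma 7.** *Every FIFO schedule satisfies $Z(e)\le4\cdot64^{t(e)}$ for all $e$.*

*Proof.* For $f\to e$ we have $t(e)-t(f)\ge1$, so (K) gives $\sum_{f\to e}64^{t(f)-t(e)}<1/4$. By induction along the order, $Z(e)\le2\big(64^{t(e)}+64^{t(e)}\big)$. ∎

**Theorem 2 (Optimal FIFO makespan).** *Let $\mathcal F$ be ordered, with all release times zero. For every initial tree, the optimal FIFO makespan satisfies*
$$\mathrm{OPT}+\log n=\Theta\big(H(\mathcal F)+\log n\big).$$
*A FIFO schedule of makespan $O(H(\mathcal F)+\log n)$ is computable in polynomial time.*

*Proof.* At most $n/2$ requests are served at each time, so $m\le n(\mathrm{OPT}+1)/2$. By Lemma 7,
$$2^H=1+\sum_eZ(e)\le5m\cdot64^{\mathrm{OPT}}.$$
Hence $H\le7\,\mathrm{OPT}+\log n+2$.

For the upper bound, let $Z'(e)=2\big(1+\sum_{e\to f}Z'(f)\big)$ be the total weight of the chains starting at $e$. Set
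$$t(e)=\lceil H\rceil+\lfloor\log Z(e)-\log Z'(e)\rfloor.$$
Then $0\le t(e)\le2H+1$. If $f\to e$, then $Z'(f)\ge2Z'(e)$, and so
$$t(e)-t(f)\ge\log\big(Z(e)/Z(f)\big)\ge1.$$
Therefore
$$\sum_{f\to e}2^{t(f)-t(e)}\le\sum_{f\to e}Z(f)/Z(e)<1/2.$$
Symmetrically, the sum over the requests $f$ with $e\to f$ is less than $1/2$. So (K) holds. Theorem 1(b) gives the schedule, which is FIFO because it preserves strict inequalities between times. ∎

An online algorithm learns each request at its release time. It has *speed* $c$ if it performs $c$ rounds per time unit. Let $\mathrm{OPT}(e)$ be the least value of $t(e)$ over all FIFO schedules of speed 1. These schedules know all the requests in advance and may choose their initial tree.

**Theorem 3 (Online optimality for every request).** *There are a constant $c$ and a deterministic online FIFO algorithm of speed $c$ that, from any initial tree, serves every request $e$ by time*
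$$\mathrm{OPT}(e)+2\lceil\log n\rceil+1.$$
*Conversely, for every online algorithm of constant speed, there is an input on which some request is served at time $\mathrm{OPT}(e)+\Omega(\log n)$. For a randomized algorithm, this happens with probability at least $1/2$.*

*Proof.* Let $L=\lceil\log n\rceil$. When $e$ is released, compute $\theta(e)=\frac16\log Z(e)$. By (4) and Lemma 7,
$$r(e)<\theta(e)\le\mathrm{OPT}(e)+1/3.$$
Put $e$ in batch $\lfloor\theta(e)/L\rfloor$. All of batch $j$ is released before time $(j+1)L$. If $f\to e$, then the batch of $f$ is no later than that of $e$.

Within a batch, the values of $Z$ differ by a factor less than $2^{6L}$. Along the requests at one node, $Z$ at least doubles each time. So a batch has at most $6L$ requests per node and at most $3nL$ in total. By (5), its chains have total weight at most $1+(3nL)^2\,2^{6L+1}$. Its entropy is therefore $O(L)$.

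By Theorem 2, a batch can be served in FIFO order in $O(L)$ rounds from any tree. At a sufficiently large constant speed, serve batch $j$ during the interval $((j+1)L,(j+2)L]$. Then $e$ is served by time $\theta(e)+2L$.

For the lower bound, let $q=\lfloor n/4\rfloor$ and
$$A=\big\{\{i,\,3q+1-i\}:1\le i\le q\big\},\qquad B=\big\{\{q+i,\,4q+1-i\}:1\le i\le q\big\}.$$
Release one of these sets at time 0. Neither has internal conflicts. The construction in Theorem 1(b), started at $T_0$, shows that $\mathrm{OPT}(e)=O(1)$ for every released request.

Suppose that, from the online algorithm's initial tree, $A$ can be served in $a$ rounds and $B$ can be served in $b$ rounds. Fix $e\in A$. Its path in that tree has at most $2\cdot3^a$ nodes. Every request of $B$ crosses $e$. Applying Lemma 6 along the schedule for $B$ gives
$$q\le\sum_{\delta=0}^b2\cdot3^{a+\delta}\le3^{a+b+1}.$$
So from every tree, one of the two sets needs $\Omega(\log n)$ rounds. Choosing the set by a fair coin gives the randomized statement. ∎

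Slowed to speed 1, the algorithm serves every $e$ by time $O(\mathrm{OPT}(e)+\log n)$.

The algorithm needs no controller if neighbors may exchange one message of unrestricted size per round. After each batch, the network returns to a fixed balanced tree. The nodes gather and broadcast the new requests along that tree, and each computes the same plan. This adds $O(\log n)$ rounds per batch and changes only the constant $c$.

## 5.4 Unordered requests

Every schedule is FIFO for the order in which it serves its requests. By Theorem 2, scheduling an unordered collection therefore reduces to finding an order of small entropy. We compare that entropy with the lower bound $\Lambda=\Lambda(\mathcal F)$. Note that $\log(2m)\le\Lambda$, and that every clique has at most $\Lambda$ members.

We first make all endpoints distinct. Replace each node by consecutive points, one for each of its requests. List the requests going right first and those going left second. Sort each list by the other endpoint, breaking ties in the same way at both ends. Two requests now conflict exactly when they cross.

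A collection is *separated* if all its requests span a common gap between consecutive points. When such a collection is ordered by left endpoint, the relation $\to$ is transitive. Its chains are then exactly its cliques, so $H=\Lambda$. The requests that cross a fixed request and start after it are separated. So $\Lambda$ is computable in polynomial time for every $\mathcal F$, by summing over the first member of a clique.

**Definition 7. Bundles and bands:** Fix $\mathcal F'\subseteq\mathcal F$ and $\delta$ with $8\le\delta\le\Lambda$. Put
$$w=\lceil2^{\delta/8}\rceil,\qquad K=\lfloor\Lambda/\delta\rfloor+1.$$
A *hierarchy* recursively splits the points into two intervals. The *bundle* of an interval $U$ consists of the requests of $\mathcal F'$ with one endpoint in each child of $U$. It is separated.

For $e$ in a bundle, let $z(e)$ be the total weight of the cliques of that bundle whose members all cross $e$ and start before it. The *band* of index $b$ consists of the requests of the bundle with $2^{b\delta}\le z(e)<2^{(b+1)\delta}$. A bundle has at most $K$ bands.

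A band is *above* an interval $S$ if it belongs to a proper ancestor of $S$. It is *heavy* in an interval if it has at least $w$ endpoints there.

We order the bands above $S$ as follows. Order the points outside $S$ cyclically, starting just to the right of $S$. Each proper ancestor of $S$ has one child disjoint from $S$, and these children are disjoint intervals in this order. Sort the bands first by that child and then by index.

**Lemma 8.** *Let $X_1<\dots<X_a$ be disjoint intervals in $S$, and let $\sigma_1<\dots<\sigma_a$ be bands above $S$. If each $\sigma_i$ is heavy in $X_i$, then $a\le16K$.*

*Proof.* Suppose first that all the bands belong to one bundle. We show that its cliques whose members all have an endpoint in $[\min X_1,\max X_a]$ have total weight at least $w^{a/2}$. Keep every second band and renumber. This leaves $k\ge a/2$ bands, whose indices satisfy $b_i\ge b_{i-1}+2$.

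Give a request $e$ of the bundle two coordinates: $x(e)$ is its endpoint in the child containing $S$, and $y(e)$ is its other endpoint. Cliques are the sequences that increase in both coordinates.

Let $P(x,y)$ be the total weight of the cliques whose members have coordinates less than $x$ and $y$, respectively. Thus $z(e)=P(x(e),y(e))$. Define $Y(x,y)$ in the same way, using only the requests with first coordinate at least $\min X_1$.

Put $z_0=1$ and $z_i=2^{(b_i+2)\delta}$. We claim that
$$Y(x,y)\ge w^i\min\{1,\,P(x,y)/z_i\}\qquad\text{whenever }x>\max X_i.\tag{6}$$
For $i=0$ this holds for all $x$, because of the empty clique. For $i\ge1$, take a set $G$ of $w$ requests of $\sigma_i$ with endpoints in $X_i$. Each $e\in G$ satisfies $z_{i-1}\le z(e)\le z_i/w$.

*Case 1: $y>y(e)$ for all $e\in G$.* Count cliques by their last member and use the induction hypothesis:
$$Y(x,y)\ge\sum_{e\in G}Y(x(e),y(e))\ge w^i.$$

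*Case 2: $y\le y(e)$ for some $e\in G$.* For every $y'\le y$ we have $P(x(e),y')\le z_i/w$. Since also $z_{i-1}\le z_i/w$, the induction hypothesis gives
$$Y(x(e),y')\ge w^i\,P(x(e),y')/z_i.$$
Split each clique into its members with first coordinate below $x(e)$ and the rest. Summing over the second part expresses $P(x,y)$ as a non-negative combination of the values $P(x(e),y')$ with $y'\le y$. It expresses $Y(x,y)$ as the same combination of the values $Y(x(e),y')$. Hence $Y(x,y)\ge w^iP(x,y)/z_i$.

This proves (6). Case 1, with $i=k$, $x=\max X_k+1$ and $y=\infty$, gives the required weight $w^k$.

In general, the bands of each bundle are consecutive in the sequence $\sigma_1,\dots,\sigma_a$. Apply the above to each bundle. Two requests with exactly one endpoint in $S$ cross if and only if their inner and outer endpoints are in the same order. So the union of one counted clique from each bundle is again a clique. Weights multiply, giving $2^\Lambda\ge w^{a/2}\ge2^{a\delta/16}$. ∎

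**Lemma 9.** *There is a constant $c_1$ with the following property. Suppose $c_1\log\Lambda\le\delta\le\Lambda$, and every request of $\mathcal F'\subseteq\mathcal F$ crosses at most $2^\delta$ others in $\mathcal F'$. Then in polynomial time we can find $\mathcal R\subseteq\mathcal F'$ and an order of $\mathcal F'\setminus\mathcal R$ such that:*

- *every request of $\mathcal R$ crosses at most $2^{\delta/2}$ others in $\mathcal R$;*
- *$H(\mathcal F'\setminus\mathcal R)=O(\Lambda\log\Lambda)$.*

*Proof.* **The hierarchy.** Choose an integer $K'=O(K\log\Lambda)$ with
$$32K+K\lceil\log(K'+2)\rceil\le K'.$$
Suppose at most $K'$ bands above an interval $S$ are heavy in $S$. This holds at the root. Scan $S$ from left to right, closing a block as soon as $32K$ of these bands are heavy in it.

Suppose $N$ blocks are closed. Form the zero-one matrix that records which of these bands are heavy in which closed blocks, with rows and columns in order. It has $32KN$ ones and fewer than $N+K'$ diagonals. By Lemma 8, each diagonal has at most $16K$ ones. Hence $N\le K'$.

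Include the remaining block, and make one more cut in the middle of $S$. Build a balanced binary hierarchy on the resulting at most $K'+2$ blocks. This places at most $K\lceil\log(K'+2)\rceil$ new bands above each block. So each block again has at most $K'$ heavy bands above it, and we recurse until the blocks are single points.

In the finished hierarchy, every interval has at most $2K'$ heavy bands above it. The cuts in the middle ensure that the depth is $d=O(\Lambda^2)$.

**The set $\mathcal R$.** Consider each interval $U$, each band $\sigma$ above $U$ that is not heavy in $U$, and each endpoint $p$ of $\sigma$ in $U$. For every band $\sigma'$ of the bundle of $U$, take the $w$ endpoints of $\sigma'$ nearest to $p$ on each side, or all of them if there are fewer. Put their requests in $\mathcal R$. Heaviness always refers to the bands before this removal.

Each bundle loses at most $2dK^2w^2$ requests. A request can cross members of the bundle of $U$ only if it has an endpoint in $U$, and there are at most $2d$ such bundles. So each request crosses at most $4d^2K^2w^2$ requests of $\mathcal R$. This is at most $2^{\delta/2}$ when $c_1$ is large enough.

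**Coloring the bands.** A band above $V$ is *present* in $V$ if one of its surviving requests has an endpoint in $V$. At most $2K'$ present bands are heavy in $V$.

If there are other present bands, choose one, $\sigma'$, whose interval $U$ is lowest. Let $\sigma$ be a band above $U$ that is present in $V$, with an endpoint $p\in V$. If $\sigma$ were not heavy in $U$, then $w$ removed endpoints of $\sigma'$ would lie between $p$ and a surviving endpoint of $\sigma'$ in $V$. This would make $\sigma'$ heavy in $V$, a contradiction. So $\sigma$ is heavy in $U$.

Counting also the bands of $U$, at most $4K'+K$ bands are present in $V$. From the top down, give the bands of each interval distinct colors that avoid the bands present there. At most $6K'$ colors are needed. If two surviving requests from different bundles cross, the band of the higher one is present in the interval of the lower one. So surviving requests that cross and have the same color lie in the same band.

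**The order.** Order the survivors by color and then by left endpoint. A chain splits into at most $6K'$ runs of one color. Each run lies in one band and is a clique.

Given the first request of a run, there are at most $2^\delta+1$ choices for its last request. Within a bundle $Z=2z$, so by (5) the runs with given first and last requests have total weight at most $2^{\delta+1}$. There are at most $2^\delta$ choices for the first request of the next run. Therefore
$$H(\mathcal F'\setminus\mathcal R)=O(\log m+\delta K')=O(\Lambda\log\Lambda),$$
since $\delta K\le2\Lambda$. ∎

**Theorem 4 (Free order).** *Let $\mathrm{OPT}$ be the optimal makespan of $\mathcal F$ from a given initial tree, with all release times zero and no restriction on the order. Put $\tau=\mathrm{OPT}+\log n$.*

*(a) $\tau=\Theta\big(\min H(\mathcal F)+\log n\big)$, where the minimum is over all orders. In particular, $\Lambda=O(\tau)$.*

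*(b) A schedule of makespan $O(\Lambda\log^2\Lambda+\log n)=O(\tau\log^2\tau)$ is computable in polynomial time.*

*(c) If $\mathcal F$ is separated, then $\tau=\Theta(\Lambda+\log n)$, and a schedule of makespan $O(\tau)$ is computable in polynomial time.*

*Proof.* Part (a) follows from Theorem 2. So does (c), since the order by left endpoint has $H=\Lambda$.

For (b), start with $\mathcal F'=\mathcal F$ and $\delta=\Lambda$. While $\delta\ge c_1\log\Lambda$, apply Lemma 9, append the survivors to the order, replace $\mathcal F'$ by $\mathcal R$, and halve $\delta$. There are $O(\log\Lambda)$ stages, each of entropy $O(\Lambda\log\Lambda)$.

Each remaining request then crosses $\Lambda^{O(1)}$ other remaining requests. By Theorem B, split them into $O(\Lambda\log\Lambda)$ non-crossing sets, and append these one after another. A chain uses each set at most once, so this last part has entropy $O(\Lambda\log^2\Lambda)$.

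The entropy of a concatenation is at most the sum of the entropies of its parts. So the whole order has $H=O(\Lambda\log^2\Lambda)$, and Theorem 2 applies. ∎

Two examples illustrate part (c). In both, the clients $1,\dots,n/2$ are matched to the servers $n/2+1,\dots,n$.

- Take $k$ nested families of $n/(2k)$ requests each, such that requests from different families all cross. Then $\Lambda=k\log(1+n/k)$, so $\tau=\Theta(k\log(n/k))$. The largest clique has only $k$ members.
- Take a uniformly random matching. Its cliques are the increasing subsequences of a random permutation of $m=n/2$ elements. Thus $\mathbb E\,2^\Lambda\le\sum_k(2m)^k/k!^2\le e^{2\sqrt{2m}}$, and $\mathbb E\,\Lambda=O(\sqrt m)$. By the Erdős–Szekeres theorem and symmetry, there is a clique of size at least $\sqrt m$ with probability at least $1/2$. The expected optimal makespan is therefore $\Theta(\sqrt n)$, whereas one-at-a-time service takes $\Omega(n)$ rounds.

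# 6 Next Steps

## 6.1 Algorithm

Our schedules use global knowledge of the pending requests. It is open whether the guarantee of Theorem 3 can be achieved with messages of $O(\log n)$ bits. It is also open whether optimal time is compatible with a nearly optimal number of rotations.

## 6.2 Analysis

For unordered requests, Theorem 4(a) reduces scheduling to choosing an order of minimum entropy. We approximate that minimum within a factor $O(\log^2\Lambda)$, and find it exactly for separated collections. We have not obtained a constant factor in general.

# References

1. C. Avin, S. Schmid. Toward demand-aware networking: a theory for self-adjusting networks. arXiv:1807.02935, 2018.
2. P. Chmel, B. Haeupler, R. Hladík, M. Koucký, A. Roeyskoe, V. Rozhoň, O. Sladký, R. E. Tarjan. Splay trees are almost dynamically optimal. arXiv:2607.18498, 2026.
3. J. Davies. Improved bounds for colouring circle graphs. *Proc. Amer. Math. Soc.* 150, 5121–5135, 2022.
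4. E. D. Demaine, D. Harmon, J. Iacono, D. Kane, M. Pătraşcu. The geometry of binary search trees. *SODA*, 2009.
5. E. D. Demaine, D. Harmon, J. Iacono, M. Pătraşcu. Dynamic optimality—almost. *SIAM J. Comput.* 37, 2007.
6. G. Ding, B. Oporowski. Some results on tree decomposition of graphs. *J. Graph Theory* 20, 1995.
7. O. Firman, G. Gutowski, M. Kryven, Y. Okada, A. Wolff. Bounding the treewidth of outer $k$-planar graphs via triangulations. *Graph Drawing*, 2024.
8. G. D. da Fonseca, F. Feschet, Y. Gerard. Shadoks approach to parallel reconfiguration of triangulations. arXiv:2603.21293, 2026.
9. J. Galtier, F. Hurtado, M. Noy, S. Pérennes, J. Urrutia. Simultaneous edge flipping in triangulations. *Int. J. Comput. Geom. Appl.* 13, 2003.
10. M. Ghobadi et al. ProjecToR: agile reconfigurable data center interconnect. *SIGCOMM*, 2016.
11. K. Mehlhorn. Nearly optimal binary search trees. *Acta Informatica* 5, 1975.
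12. B. Soares Peres. Concurrent self-adjusting distributed tree networks. Thesis project, advised by O. Goussevskaia. arXiv:1705.09555, 2017.
13. B. Peres, O. A. de O. Souza, O. Goussevskaia, C. Avin, S. Schmid. Distributed self-adjusting tree networks. *INFOCOM*, 2019.
14. S. Schmid, C. Avin, C. Scheideler, M. Borokhovich, B. Haeupler, Z. Lotker. SplayNet: towards locally self-adjusting networks. *IEEE/ACM Trans. Networking* 24, 2016.
15. D. D. Sleator, R. E. Tarjan. Self-adjusting binary search trees. *J. ACM* 32, 1985.
16. D. D. Sleator, R. E. Tarjan, W. P. Thurston. Rotation distance, triangulations, and hyperbolic geometry. *J. Amer. Math. Soc.* 1, 1988.
17. O. A. de O. Souza, O. Goussevskaia, S. Schmid. CBNet: minimizing adjustments in concurrent demand-aware tree networks. *IPDPS*, 2021.
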